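# A Sharp Tail Threshold for Adaptive Early Stopping from the Training Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how heavy the noise tails may be if a regression method is to adapt to unknown smoothness using only its training loss. Such methods include the classical, smoothed and multi-scale discrepancy principles, Lepskii's method, Mallows' $C_p$, generalized cross-validation, and full-batch training of networks of any width. Suppose the noise has tails of order $u^{-q}$, $q>2$, and the kernel has capacity exponent $b\in(0,1)$. Some method of this kind attains the minimax expected risk at all well-specified smoothness levels if and only if $q\ge3$ or $q>1+1/b$. In the remaining cases, every such method that is optimal on the RKHS ball has worst-case risk at least of order $n^{-1+(3-q)b/(1+b)}$ at the zero target, and this bound is attained. The obstruction disappears once individual labels may be used: a reweighted threshold is adaptive under finite variance alone. We also show that the multi-scale rule of Nguyen and Mücke is adaptive exactly for $q\ge4$, and we disprove their conjecture that its constants can be set to one.

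## 1 Introduction

An iterative regression method must be halted before it fits the noise, and the right moment depends on the unknown smoothness of the target. The training loss is a convenient guide to this decision, since it is computed anyway and uses the whole sample. For light-tailed noise it is also good enough: several rules built on it attain the minimax rate. We ask how far this remains true as the tails get heavier.

**Discrepancy principle.** This rule stops when the residual reaches the noise level. Smoothing the residual widens the range of smoothness to which it adapts (Blanchard and Mathé, 2012; Stankewitz, 2020; Celisse and Wahl, 2021). Jahn (2021) tests it at all discretization levels of a sequence model and obtains optimal rates in probability under finite variance. Nguyen and Mücke (2026) test it at all smoothing scales. For sub-Gaussian noise they obtain adaptivity over the whole well-specified range, also for random features and wide networks. They expect their results to extend to heavy tails, and they conjecture that the constants in their rule can be taken equal to one.

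**Heavy-tailed noise.** Mollenhauer et al. (2025) show that ridge regression keeps its optimal rate under a few moments when the smoothness is known. They leave data-driven tuning open. Sufficient moment conditions are available for particular methods, such as Mallows-type penalties (Baraud, 2000, with more than four moments) and wavelet thresholding (Delyon and Juditsky, 1996; Averkamp and Houdré, 2005). Han and Wellner (2019) find a sharp moment condition for least squares over a fixed class.

**Lower bounds for classes of rules.** Blanchard, Hoffmann and Reiß (2018) limit the adaptivity of rules that see only the leading singular coefficients and the residual norm. Under heteroscedastic noise, Arlot (2008) shows that dimension-based penalties lose a constant factor. We know of no earlier result in which all rules based on the full training loss lose a power of $n$ while other rules do not.

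**Our approach.** We treat all such rules at once, by constructing a map that turns a local signal into a single outlier and leaves the training loss of every function unchanged. Our contributions are the following.

- We prove a lower bound for every procedure that accesses the labels only through the training loss. It holds for one fixed kernel, design and noise law, all known to the procedure.
- We give two stopping rules that match it. This locates the tail threshold for adaptation exactly, boundary cases included, and gives the exact rate below the threshold.
- We show that a label-weighted discrepancy principle is adaptive under finite variance, with no validation set and no knowledge of the variance.
- We determine the tail threshold of the rule of Nguyen and Mücke and refute their conjecture on its constants.

**Outline.** Section 2 describes the model and the stopping rules, and Section 3 states the results. Section 4 treats neural networks, and Section 5 evaluates the rates in two cases. The proofs are in the appendices.

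**Notation.** We write $|\cdot|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$, and $\preceq$ for the order of self-adjoint operators.

## 2 Mathematical Framework

We observe $n$ independent copies $(x_i,y_i)$ of a pair with
$$y=g^*(x)+\epsilon,\qquad \mathbb E[\epsilon\mid x]=0,\qquad x\sim\rho_x .$$
We put $Y=(y_1,\dots,y_n)$. The excess risk of an estimator $\hat g$ is $\mathcal R(\hat g)=\|\hat g-g^*\|^2_{L^2(\rho_x)}$.

### 2.1 Kernel Methods and Loss-Based Procedures

Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable RKHS $\mathcal H$. With $K_x=K(x,\cdot)$, define
$$\Sigma=\mathbb E[K_x\otimes K_x],\qquad \widehat\Sigma=\frac1n\sum_iK_{x_i}\otimes K_{x_i},\qquad \widehat{\mathcal S}^*Y=\frac1n\sum_iy_iK_{x_i},$$
and the Gram matrix $\mathbf K=(K(x_i,x_j)/n)_{i,j}$. For real $T\ge1$ set
$$\chi_T(\mu)=1-(1-\mu)^T,\qquad A_T=\chi_T(\mathbf K),\qquad \widehat{\mathcal N}(T)=\operatorname{tr}A_T .$$
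Gradient descent with unit step size produces $f_t=\phi_t(\widehat\Sigma)\widehat{\mathcal S}^*Y$, where $\phi_t(\mu)=\chi_t(\mu)/\mu$. Its fitted values are $A_tY$. For $u\ge1$, the definition and Bernoulli's inequality give
$$0\preceq A_T\preceq I,\qquad A_T\preceq A_{uT}\preceq uA_T,\qquad (A_T)_{ii}\le T/n,\qquad (I-A_T)^2=I-A_{2T}. \tag{2.1}$$

**Definition 2.1.** A procedure is *loss-based* if its output is a measurable function of the inputs, an independent random seed, and the training loss
$$\widehat{\mathcal E}:f\mapsto\frac1n\sum_i(f(x_i)-y_i)^2,$$
viewed as a functional on all functions $f$.

Equivalently, the labels enter only through $|Y|^2$ and their sums over groups of equal inputs. The output need not lie in $\mathcal H$, and computation is unrestricted.

Let $\bar Y$ be the vector obtained by replacing each label by its group mean. Then $\mathbf K(Y-\bar Y)=0$, so for every function $F$,
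$$Y^\top F(\mathbf K)Y=\bar Y^\top F(\mathbf K)\bar Y+F(0)\,(|Y|^2-|\bar Y|^2).$$
Every rule built from Gram matrices and such quadratic forms is therefore loss-based. This covers the discrepancy principles cited above, Lepskii's method, Mallows' $C_p$, generalized cross-validation and marginal likelihood, with or without random features. It does not cover hold-out or leave-one-out validation.

### 2.2 Stopping Time Motivation

**Signal or outlier.** The following heuristic explains the thresholds. To be optimal on the RKHS ball, a method must resolve about $D=n^{b/(1+b)}$ directions. In the worst case each direction is carried by a group of only $D$ observations. A bump of height one on such a group raises its label sum by $D$, and so does a single error of size $D$. Such an error occurs among the $D^2$ relevant observations with probability about $D^{2-q}$. Fitting it costs $D/n$, so the expected cost is $D^{3-q}/n$.

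The two explanations differ by about $D^2$ in $|Y|^2$. For $q<4$, this sum fluctuates on the scale $n^{2/q}$. The difference is therefore visible when $D\gg n^{1/q}$, that is, when $q>1+1/b$.

**Multi-scale rules.** All our rules have the form introduced by Nguyen and Mücke (2026).

> **Algorithm 1 (multi-scale stopping).**
>
> **Input:** a constant $c\ge1$, thresholds $V_T$, and a horizon $H\in[n]$ that depends only on the inputs.
>
> **Set** $\tau$ to be the first $t\in[H]$ such that
> $$|A_T^{1/2}(Y-A_tY)|^2\le c\,V_T\quad\text{for all }T\in\{t,te,te^2,\dots\}\cap[1,H],$$
> and $\tau=H$ if there is no such $t$.
>
> **Return** $f_\tau$.

We consider four choices. Below, $\sigma^2$ is the noise variance and $r_0\ge1/2$ is the lowest smoothness to be covered.

| Rule | Threshold $V_T$ | Horizon $H$ |
|---|---|---|
| original | $\sigma^2\max\{\widehat{\mathcal N}(T),\log\log n\}$ | $n$ |
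| short | $\sigma^2\widehat{\mathcal N}(T)$ | largest integer $T\le n/\log n$ with $T^{2r_0}\widehat{\mathcal N}(T)\le n$ |
| guarded | $\sigma^2\widehat{\mathcal N}(T)+2T\Lambda/n$ | $n$ |
| label-weighted | $\sum_i(A_T)_{ii}(1+y_i^2)$ | $n$ |

In the guarded rule,
$$\Lambda=\big(|Y-A_{t_0}Y|^2-n\sigma^2\big)_++n^{2/q}\log n,\qquad t_0=\lceil\sqrt n\rceil .$$

The original rule is that of Nguyen and Mücke with the exact kernel. For $r_0=1/2$, the horizon of the short rule is the emergency stop of Celisse and Wahl (2021), which corresponds to the rule of Raskutti et al. (2014). The guarded rule uses the unsmoothed residual to detect outliers, and it appears to be new. These three rules are loss-based.

The label-weighted rule is not loss-based. Its threshold is modelled on heteroscedasticity-robust calibration (Andrews, 1991; Spokoiny and Willrich, 2015).

## 3 Main Results

### 3.1 Assumptions and Main Results

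**Assumption 3.1 (Noise).** For some $q>2$ and $\sigma,Q>0$, we have $\mathbb E[\epsilon^2\mid x]=\sigma^2$ and $\mathbb P(|\epsilon|>u\mid x)\le(Q/u)^q$ for all $u>0$.

A bounded conditional $q$-th moment implies this tail bound. The bound for $q$ implies the bound for every smaller exponent.

**Assumption 3.2 (Source Condition).** We have $g^*=\Sigma^sh$ with $s\ge0$ and $\|h\|_{\mathcal H}\le R$. We write $r=s+1/2$.

**Assumption 3.3 (Effective Dimension).** For some $b\in(0,1)$ and all $t>0$,
$$\mathcal N(t):=\operatorname{tr}\big(\Sigma(\Sigma+t^{-1}I)^{-1}\big)\le C_bt^b .$$

The minimax rate under the last two conditions is $n^{-2r/(2r+b)}$ (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018).

Fix $b$, $q$ and $r_0=s_0+1/2\ge1/2$. We call a procedure *adaptive* if, for every $r\ge r_0$ and all values of the constants,
$$\mathbb E\,\mathcal R=O(n^{-2r/(2r+b)})$$
uniformly over the kernels and distributions that satisfy Assumptions 3.1–3.3. The procedure may use $K,\sigma,r_0,b$ and $q$. Define
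$$q_1=2+\frac{b}{s_0+b},\qquad q_2=2+\frac{1-b}{s_0+b},\qquad \gamma=\frac{2r_0+(q-2)(s_0+b)}{2r_0+b}.$$
Note that $\gamma<1$ exactly when $q<q_1$. For $r_0=1/2$ we have $q_1=3$ and $q_2=1+1/b$.

**Example 3.4.** Let $2n\le d\le\infty$ and $\mathcal X=\{j\in\mathbb N:j\le d\}$. Take $K(j,k)=\mathbf 1\{j=k\}$ and $\rho_x(\{j\})=p_j\propto j^{-1/b}$. The noise is independent of $x$ and has Student's law with $q$ degrees of freedom, scaled to variance $\sigma^2$.

Here $\Sigma=\operatorname{diag}(p_j)$ and $\mathcal N(t)\le\sum_j\min\{1,tp_j\}$. So Assumptions 3.1 and 3.3 hold with constants independent of $d$. For $d=\infty$ the example does not depend on $n$.

**Theorem 3.5 (Lower bound).** *Let $2<q\le q_2$. In Example 3.4, let $\hat g$ be a loss-based procedure such that*
$$\mathbb E\,\mathcal R(\hat g)\le C_0\,n^{-2r_0/(2r_0+b)}$$
*for every target satisfying Assumption 3.2 with $r=r_0$. Then there is $c_0>0$ such that, for $g^*=0$ and all large $n$,*
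$$\mathbb P\Big(\mathcal R(\hat g)\ge c_0\,n^{-\frac{2r_0}{2r_0+b}}\Big)\ge c_0\,n^{-\frac{(q-2)(s_0+b)}{2r_0+b}},\qquad\text{and hence}\qquad \mathbb E\,\mathcal R(\hat g)\ge c_0^2\,n^{-\gamma}.$$

**Theorem 3.6 (Upper bounds).** *Suppose Assumptions 3.1–3.3 hold with $r\ge r_0$, and let $c>1$. There is $C$, depending only on $c$, $r_0$ and the parameters in the assumptions, such that the following hold for all large $n$.*

*(a) The short rule satisfies $\mathbb E\,\mathcal R(f_\tau)\le C\,(n^{-2r/(2r+b)}+n^{-\gamma})$.*

*(b) If $q_2<q<4$, the guarded rule satisfies $\mathbb E\,\mathcal R(f_\tau)\le C\,n^{-2r/(2r+b)}$.*

*(c) The label-weighted rule satisfies $\mathbb E\,\mathcal R(f_\tau)\le C\,n^{-2r/(2r+b)}$. For this part, Assumption 3.1 may be replaced by $\mathbb E[\epsilon^2\mid x]\le\sigma^2$.*

**Corollary 3.7 (Exact threshold).** *An adaptive loss-based procedure exists if and only if $q\ge q_1$ or $q>q_2$. For $r_0=1/2$ this condition reads*
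$$q\ge3\qquad\text{or}\qquad q>1+1/b,$$
*and a single loss-based procedure is adaptive for all $b\in(0,1)$ if and only if $q\ge3$.*

The original rule does not reach this threshold.

**Theorem 3.8 (The original rule).** *The following hold for all large $n$, with constants $C,c_0>0$ independent of $n$.*

*(a) Let $c>1$ and suppose Assumptions 3.1–3.3 hold. Then $\mathcal R(f_\tau)\le Cn^{-2r/(2r+b)}$ with probability $1-o(1)$. If $q\ge4$, the rule is adaptive. If $q<4$, then*
$$\mathbb E\,\mathcal R(f_\tau)\le C\big(n^{-2r/(2r+b)}+n^{-1+b(4-q)/2}\log n\big).$$

*(b) Let $c\ge1$ and $q<4$. In Example 3.4 with $g^*=0$, we have $\mathbb E\,\mathcal R(f_\tau)\ge c_0\,n^{-1+b(4-q)/2}$.*

*(c) Let $c=1$. In Example 3.4 with $g^*=0$ and Gaussian noise, we have $\mathbb P\big(\mathcal R(f_\tau)\ge c_0\,n^{-1+b/2}\big)\ge c_0$.*

**Discussion.** The zero function satisfies every source condition. Below the threshold, the best rate available to a loss-based procedure that is optimal at $r_0$ is therefore exactly
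$$\max\{n^{-2r/(2r+b)},\,n^{-\gamma}\}.$$
For $r_0=1/2$ this rate saturates at $2r+b=(1+b)/(3-q)$. As $q\downarrow2$, the range of adaptation shrinks to a point.

The slower rate is a price of adaptation. If $r$ is known, a deterministic stopping time is optimal under finite variance, by (A.1) and Propositions B.1 and B.2 below. Theorem 3.6(c) shows that the price is also specific to loss-based procedures. Repeated inputs are a convenience: for spectral procedures, Remark A.3 gives the same lower bound with distinct inputs and an invertible Gram matrix.

Theorem 3.8 addresses the two expectations of Nguyen and Mücke. With the exact kernel, their rule does extend to all $q>2$ at a fixed confidence level. Their stated bound, however, grows only like $\log^4(1/\delta)$ at confidence $1-\delta$, so it also controls the expected risk. That consequence survives exactly for $q\ge4$.

Part (c) contradicts their conjecture whenever $2r+b>2$, and it does so at a fixed $\delta$. Parts (b) and (c) also apply to their random feature algorithm. For finite $d$, the non-random features $\mathbf 1\{x=j\}$ satisfy their kernel assumption and reproduce $K$ exactly. Their algorithm, run up to $n$ features, then returns the same $\tau$ for every value of its second constant $\tilde c$.

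## 4 Applications to Neural Networks

**Full-batch training.** Gradients of the empirical square loss are determined by the functional $\widehat{\mathcal E}$. Full-batch training of any network is thus loss-based, with the initialization as the seed. This remains true if width, depth, step sizes and stopping time are selected from such training runs. No linearization of the network is needed.

**Neural tangent kernel.** For a two-layer network with activation $\varsigma$, the limiting kernel considered by Nguyen and Mücke has the form
$$K(x,x')=\mathbb E[\varsigma(w^\top x)\varsigma(w^\top x')]+a_0^2\,(x^\top x'+\gamma_0^2)\,\mathbb E[\varsigma'(w^\top x)\varsigma'(w^\top x')],\qquad a_0>0 .$$
Take $w\sim N(0,I_{2n})$ and a nonconstant $\varsigma$ with bounded continuous derivative. On the standard basis of $\mathbb R^{2n}$, this kernel is bounded independently of $n$. Its kernel matrix there is a positive semidefinite matrix plus $a_0^2\,\mathbb E[\varsigma'(w_1)^2]\,I$.

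**Theorem 4.1.** *Let $z_1,\dots,z_{2n}$ satisfy $K(z_j,z_j)\le\kappa^2$ and $(K(z_j,z_k))_{j,k}\succeq\lambda_0I$, with $\kappa,\lambda_0>0$ independent of $n$. Give $z_j$ the mass $p_j$, and take the noise of Example 3.4 with $2<q\le1+1/b$. Then Assumption 3.3 holds. Every loss-based procedure with expected risk $O(n^{-1/(1+b)})$ uniformly over $\|g^*\|_{\mathcal H}\le R$ satisfies, for some $c_0>0$ and all large $n$,*
$$\mathbb E\,\mathcal R(\hat g)\ge c_0\,n^{-1+(3-q)b/(1+b)}\qquad\text{at }g^*=0 .$$

**Discussion.** If also $q<3$, no choice of width and stopping time based on the training loss makes a network adaptive over the source classes of its tangent kernel. The input dimension grows with $n$ in this example. In dimension one, the theorem applies to the Gaussian kernel $e^{-(x-x')^2}$ with $z_j=j$, where diagonal dominance gives $\lambda_0=1/5$.

## 5 Illustration of the Rates

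The table lists the exponent $\alpha$ of the worst-case expected risk $n^{-\alpha}$ for $q=5/2$ and $r_0=1/2$. The entries are computed from the theorems. Those for the original rule hold up to a logarithm.

| $b$ | Procedure | $r=\frac12$ | $r=1$ | $r=2$ | $r\to\infty$ |
|---|---|---|---|---|---|
| $1/2$ | label-weighted (minimax) | $2/3$ | $4/5$ | $8/9$ | $1$ |
| $1/2$ | short (best loss-based rule that is optimal at $r_0$) | $2/3$ | $4/5$ | $5/6$ | $5/6$ |
| $1/2$ | original | $5/8$ | $5/8$ | $5/8$ | $5/8$ |
| $3/4$ | label-weighted or guarded (minimax) | $4/7$ | $8/11$ | $16/19$ | $1$ |
| $3/4$ | original | $7/16$ | $7/16$ | $7/16$ | $7/16$ |

## Conclusion

For adaptation in expectation to both smoothness and capacity, the multi-scale discrepancy principle needs tail exponent four. Shortening its horizon lowers this to three, and no loss-based procedure can do better. Weighting the threshold by the squared labels reduces the requirement to finite variance. Two questions remain open.

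- **Approximate kernels.** Our lower bounds cover random features and networks, but our upper bounds are proved for the exact kernel only.
- **Regular designs.** The lower bound is a worst case over Assumptions 3.1–3.3. The threshold may be smaller for Sobolev kernels with a design density bounded from below.

## A Proofs of the Main Results

**Notation.** The constants $C_\bullet,c_\bullet>0$ may change between occurrences. They depend on the fixed parameters, but not on $n$ or $d$, and $n$ is always large in terms of these parameters. From now on $\epsilon$ is the vector of errors, and $\mathbb E_\epsilon$ is expectation given the inputs. We put
$$G=(g^*(x_i))_{i\le n},\qquad B_t=|(I-A_t)G|^2,\qquad Z_T=\epsilon^\top A_T\epsilon,\qquad \lambda=\frac{27\log n}{n}.$$
The event $\Omega$ is defined in Proposition B.1. It depends only on the inputs.

### A.1 Proof Organization and Error Decomposition

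We first reduce all upper bounds to one noise quantity. Section A.2 proves the lower bound and can be read independently. Sections A.3–A.5 prove the remaining statements.

Since $\|g^*\|_{\mathcal H}\le R$, we have $|G_i|\le R$ and $B_t\le nR^2/t$. Write
$$f_t-g^*=\phi_t(\widehat\Sigma)\widehat{\mathcal S}^*\epsilon-(I-\widehat\Sigma)^tg^*.$$
Using $A_t^2\preceq A_t$ and $\phi_t\le t$, we get
$$n\|\widehat\Sigma^{1/2}(f_t-g^*)\|_{\mathcal H}^2\le2(B_t+Z_t),\qquad \|f_t-g^*\|_{\mathcal H}^2\le2R^2+2tZ_t/n .$$
On $\Omega$ we have $\Sigma\preceq2\widehat\Sigma+\lambda I$. Therefore, for all $t$,
$$n\mathcal R(f_t)\le4(B_t+Z_t)+2n\lambda R^2+2\lambda tZ_t . \tag{A.1}$$
Off $\Omega$ we use $\mathcal R(f_\tau)\le\|f_\tau-g^*\|_{\mathcal H}^2\le2R^2+2|\epsilon|^2$. As $\mathbb P(\Omega^c)\le3n^{-2}$, this contributes at most $C_\bullet/n$ to the expected risk.

By (2.1), all four thresholds satisfy $V_T\le V_{uT}\le uV_T$ for $u\ge1$. For $c>1$ define
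$$\beta=c^{1/3},\qquad \mathcal G=\{H,H/\beta,H/\beta^2,\dots\}\cap[1,H],\qquad X=\max_{T\in\mathcal G}(Z_T-\beta V_T)_+ .$$
The grid $\mathcal G$ has at most $C_\bullet\log n$ points. Rounding $T$ up to $\mathcal G$ gives
$$Z_T\le\beta^2V_T+X\qquad\text{for all }T\in[1,H]. \tag{A.2}$$
The next result follows the usual two-case analysis of discrepancy rules, as in Jahn (2021) and Nguyen and Mücke (2026).

**Proposition A.1.** *Let $c>1$. On $\Omega$, for every integer $1\le t\le H/e$,*
$$n\mathcal R(f_\tau)\le C_\bullet\big(B_t+V_t+\log n+(1+\lambda H)X\big).$$

*Proof.* If $\tau\ge2$, the test failed at time $\tau-1$ for some $T\in[\tau-1,H]$. By the triangle inequality and (A.2),
$$\sqrt{cV_T}<\sqrt{B_{\tau-1}}+\sqrt{Z_T}\le\sqrt{B_{\tau-1}}+\beta\sqrt{V_T}+\sqrt X .$$
Since $\sqrt c>\beta$, this gives $V_T\le C_\bullet(B_{\tau-1}+X)$. Hence
$$Z_\tau\le2Z_T\le C_\bullet(B_{\tau-1}+X). \tag{A.3}$$
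If $\tau>t$, it follows that $B_\tau+Z_\tau\le C_\bullet(B_t+X)$.

If $\tau\le t$, then $Z_\tau\le\beta^2V_t+X$. Moreover $\tau<H$, so the test was passed at time $\tau$, in particular at some $T\in[t,et)$. Thus
$$|A_T^{1/2}(I-A_\tau)G|\le\sqrt{cV_T}+\sqrt{Z_T}.$$
Since $I\preceq2A_T+(I-A_T)^2$, we obtain
$$B_\tau\le2\big(\sqrt{cV_T}+\sqrt{Z_T}\big)^2+B_T\le C_\bullet(V_t+X)+B_t .$$

In both cases $B_\tau+Z_\tau\le C_\bullet(B_t+V_t+X)$. It remains to bound the term $\lambda\tau Z_\tau$ in (A.1). For $\tau=1$ it is at most $Z_\tau$. For $\tau\ge2$, (A.3) and $B_{\tau-1}\le2nR^2/\tau$ bound it by $C_\bullet(\log n+\lambda HX)$. ∎

### A.2 Proving the Lower Bound

The first step below is a form of the single large jump principle for heavy-tailed sums (Nagaev, 1979). The second step hides the jump from the sum of squares.

**Proposition A.2.** *In Example 3.4, let $D\in[n]$ and $a>0$ depend on $n$. Put $m=np_{2D}$ and $v=ma$, and suppose that*
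$$m/\log n\to\infty,\qquad Dm\,v^{-q}\to0,\qquad v=O(n^{1/q}).$$
*Let $\mathbb P_0$ refer to the target $0$. Let $\mathbb P_1$ refer to the random target $\theta a\mathbf 1_{\{J\}}$, where $J$ is uniform on $\{D+1,\dots,2D\}$ and $\theta$ is independent and uniform on $[1/2,1]$. Then every event $E$ determined by the inputs, the seed and $\widehat{\mathcal E}$ satisfies*
$$\mathbb P_0(E)\ge c_\bullet\,Dm\,v^{-q}\,\big(\mathbb P_1(E)-\tfrac14\big).$$

*Proof.* The noise density $\psi$ is bounded above and below by constant multiples of $(1+|u|)^{-q-1}$. The hypotheses imply $v\to\infty$.

Let $I_j=\{i:x_i=j\}$, let $n_j$ be its size, and put $C_1=2^{1+1/b}$. By Chernoff's inequality and a union bound, with probability $1-o(1)$,
$$n_1\ge np_1/2,\qquad m/2\le n_j\le C_1m\quad\text{for }D<j\le2D .$$
Fix such inputs and the seed, and let $I_*=\bigcup_{D<j\le2D}I_j$. Under $\mathbb P_1$ the labels are $Y=\epsilon+\theta a\mathbf 1_{I_J}$. We transform them without changing $\widehat{\mathcal E}$.

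**Step 1: moving the signal into one label.** Draw $\iota$ uniformly from $I_J$ and set
$$Y'=\epsilon+\theta an_J\mathbf 1_{\{\iota\}} .$$
The vectors $Y$ and $Y'$ have the same group sums. The event
$$F_1=\{|\epsilon_i|<v/8\text{ for all }i\in I_*\}$$
has probability at least $1-C_\bullet Dm\,v^{-q}=1-o(1)$. Since $\theta an_J\in[v/4,C_1v]$, on $F_1$ the vector $Y'$ lies in $O_\iota$, where
$$O_i=\{y:\ v/8<y_i<2C_1v,\ \ |y_l|<v/8\text{ for all }l\in I_*\setminus\{i\}\}.$$
The sets $O_i$, $i\in I_*$, are disjoint.

Each value $i$ of $\iota$ has probability at most $2/(Dm)$. Given $\iota=i$, the coordinate $Y_i'$ is independent of the others and has density at most $2/(an_J)\le4/v$. On $O_i$ we have $\psi(y_i)\ge c_\bullet v^{-q-1}$. Summing over $i$ gives, for every Borel set $S\subset\mathbb R^n$,
$$\mathbb P(Y'\in S,\ F_1)\le C_\bullet\frac{v^q}{Dm}\sum_{i\in I_*}\mathbb P(\epsilon\in S\cap O_i)\le C_\bullet\frac{v^q}{Dm}\,\mathbb P(\epsilon\in S). \tag{A.4}$$

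The sum of squares has changed by
$$\eta=|Y'|^2-|Y|^2=\theta^2a^2(n_J^2-n_J)+2\theta a\Big(n_J\epsilon_\iota-\sum_{i\in I_J}\epsilon_i\Big).$$
On $F_1$ we have $|\eta|\le2C_1^2v^2\le C_2n^{2/q}$ for a constant $C_2$.

**Step 2: restoring the sum of squares.** We modify only the block $\epsilon_{I_1}$. For a small constant $\delta$, put
$$w=\delta n^{1/q},\qquad k=\lceil C_2\delta^{-2}\rceil,$$
so that $|\eta|/k\le w^2$.

The numbers of $i\in I_1$ with $\epsilon_i\in[2w,3w]$ and with $\epsilon_i\in[-3w,-2w]$ are binomial with means at least $c_\bullet\delta^{-q}$. The number with $|\epsilon_i|\ge w$ has mean at most $C_\bullet\delta^{-q}$. These two constants do not depend on $\delta$. Because $q>2$, the first two means exceed any multiple of $k$ when $\delta$ is small.

Let $F_2$ be the event that the first two counts are at least $k$ and the third is at most $M$. By the inequalities of Chebyshev and Markov, we can fix the constants $\delta$ and $M$ so that $\mathbb P(F_2)\ge7/8$.

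On $F_2$, pair the first $k$ entries in $[2w,3w]$ with the first $k$ entries in $[-3w,-2w]$. In each pair, keep the sum and replace the difference $\Delta\in[4w,6w]$ by
$$\Delta'=\sqrt{\Delta^2-2\eta/k}.$$
Call this map $\Phi_\eta$. It preserves the sum over $I_1$ and subtracts exactly $\eta$ from the sum of squares. Since $|\Delta-\Delta'|\le2w^2/\Delta\le w/2$, every modified entry keeps its absolute value in $[w,4w]$.

For fixed $\eta$, partition $F_2$ according to the list of paired indices. On each piece, $\Phi_\eta$ is smooth and injective, with Jacobian $\prod(\Delta/\Delta')\ge2^{-k}$. It changes the product density by at most a factor $C_\bullet^{2k}$. It also preserves the set of indices whose entries have absolute value at least $w$. Hence each point lies in the image of at most $M^{2k}$ pieces. The change of variables formula now gives, for every Borel set $S$,
$$\mathbb P\big(\Phi_\eta(\epsilon_{I_1})\in S,\ F_2\big)\le C_\bullet\,\mathbb P(\epsilon_{I_1}\in S), \tag{A.5}$$
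uniformly in $|\eta|\le C_2n^{2/q}$.

**Step 3: conclusion.** On $F_1\cap F_2$, let $Y''$ be $Y'$ with its block $\epsilon_{I_1}$ replaced by $\Phi_\eta(\epsilon_{I_1})$. Then $Y''$ and $Y$ have the same group sums and the same sum of squares, so they define the same $\widehat{\mathcal E}$.

The block $\epsilon_{I_1}$ is independent of the triple formed by $\eta$, $F_1$ and the other coordinates of $Y'$. We condition on this triple and apply (A.5), and then apply (A.4):
$$\mathbb P(Y\in E,F_1,F_2)=\mathbb P(Y''\in E,F_1,F_2)\le C_\bullet\mathbb P(Y'\in E,F_1)\le C_\bullet\frac{v^q}{Dm}\mathbb P(\epsilon\in E).$$
Finally we integrate over the inputs and the seed. The excluded events have total probability at most $1/8+o(1)\le1/4$. ∎

*Proof of Theorem 3.5.* For a small constant $\vartheta$, put
$$T_0=n^{1/(2r_0+b)},\qquad D=\lceil\vartheta T_0^b\rceil,\qquad p=p_{2D},\qquad a=Rp^{s_0}.$$
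Since $p_J\ge p$, each target $\theta a\mathbf 1_{\{J\}}$ satisfies Assumption 3.2 with $r=r_0$. Its $L^2(\rho_x)$ norm is at least $2\varrho$, where $\varrho=Rp^{r_0}/4$. We fix $\vartheta$ so small that $\varrho^2\ge2C_0T_0^{-2r_0}$.

Let $E=\{\|\hat g\|_{L^2(\rho_x)}\ge\varrho\}$. Under $\mathbb P_1$ the risk is at least $\varrho^2$ outside $E$. Markov's inequality therefore gives $\mathbb P_1(E)\ge1/2$.

Up to constant factors,
$$m\asymp T_0^{2s_0+b},\qquad v\asymp T_0^{s_0+b},\qquad Dm\asymp v^2 .$$
The condition $v=O(n^{1/q})$ reads $q(s_0+b)\le2r_0+b$, which is $q\le q_2$. So Proposition A.2 applies and gives $\mathbb P_0(E)\ge c_\bullet T_0^{-(q-2)(s_0+b)}$. For $g^*=0$, the risk on $E$ is at least $\varrho^2$. ∎

**Remark A.3 (Distinct inputs).** Call a procedure *spectral* if it returns $\phi(\widehat\Sigma)\widehat{\mathcal S}^*Y$, where $\phi$ is chosen from the eigenvalues of the Gram matrix and the lengths of the projections of $Y$ onto its eigenspaces.

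Attach to each input $j$ of Example 3.4 an independent uniform mark $l\in[L]$, with $L=n^4$. Use the kernel
$$K'\big((j,l),(j',l')\big)=\tfrac12\mathbf 1\{j=j'\}\big(1+\nu\mathbf 1\{l=l'\}\big),\qquad \nu=L^{1-1/b}.$$
Its integral operator has the eigenvalues $p_j(1+\nu/L)/2$ on functions of $j$, and the eigenvalues $p_jL^{-1/b}/2$ with multiplicity $L-1$. So Assumption 3.3 still holds, and the source norm of a function of $j$ grows by at most a factor $2^{r_0}$.

With probability at least $1-n^{-2}$ all marks are distinct, and then the Gram matrix $\frac12(\mathbf K+\nu I/n)$ is invertible. On this event, the average of a spectral estimator over $l$ equals
$$\frac{1+\nu/L}{2n}\,\phi\Big(\frac{n_j+\nu}{2n}\Big)\sum_{i\in I_j}y_i .$$
This formula defines a loss-based procedure for Example 3.4. For targets that depend only on $j$, its risk is no larger by Jensen's inequality, and the event is independent of the unmarked sample. Hence Theorem 3.5 holds for spectral procedures in the marked model.

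### A.3 Proving the Upper Bounds

*Proof of Theorem 3.6.* We work on $\Omega$ and keep $T_0=n^{1/(2r_0+b)}$. By Proposition B.1, the short horizon satisfies $H\ge c_\bullet T_0$. For all four rules we may therefore take $t=\lfloor c_\bullet n^{1/(2r+b)}\rfloor\le H/e$. Propositions B.1 and B.2 give $B_t+\widehat{\mathcal N}(t)\le C_\bullet t^b$. By Proposition A.1,
$$n\mathcal R(f_\tau)\le C_\bullet\big(t^b+V_t+(1+\lambda H)X\big), \tag{A.6}$$
and $t^b/n$ is of the order of the minimax rate.

For a given $T$, write $N=\widehat{\mathcal N}(T)$ and $\ell_i=(A_T)_{ii}$. We may assume $N>0$, since otherwise $Z_T=0$. Decompose
$$Z_T=\sigma^2N+U_T+W_T,\qquad U_T=\sum_i\ell_i(\epsilon_i^2-\sigma^2),\qquad W_T=\sum_{i\ne j}(A_T)_{ij}\epsilon_i\epsilon_j .$$
Since $\operatorname{tr}A_T^2\le N$ and $(z-u)_+\le z^2/(4u)$ for $u>0$,
$$\mathbb E_\epsilon W_T^2\le2\sigma^4N,\qquad \mathbb E_\epsilon(W_T-u)_+\le\sigma^4N/(2u). \tag{A.7}$$

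**(a) The short rule.** For $q\ge3$ we have $\gamma\ge1$, so the term $n^{-\gamma}$ is negligible. Lowering $q$ if necessary, we may thus assume $q<4$.

Apply (A.7) and Proposition B.3(i) with $u=(\beta-1)\sigma^2N/2$. Since $\sum_i\ell_i^{q/2}\le N(T/n)^{q/2-1}$,
$$\mathbb E_\epsilon(Z_T-\beta\sigma^2N)_+\le C_\bullet\big(1+N^{2-q/2}(T/n)^{q/2-1}\big).$$
Summing over the geometric grid $\mathcal G$ and using the monotonicity of $\widehat{\mathcal N}$ gives
$$\mathbb E_\epsilon X\le C_\bullet\Big(\log n+\widehat{\mathcal N}(H)^{2-q/2}(H/n)^{q/2-1}\Big). \tag{A.8}$$

Now let $N=\widehat{\mathcal N}(H)$. We have $N\le C_\bullet T_0^b$: this follows from Proposition B.1 if $H\le T_0$, and from $H^{2r_0}N\le n$ otherwise. If $N\le1$, the last term in (A.8) is at most $1$. If $N>1$, we insert $H\le(n/N)^{1/(2r_0)}$. The resulting bound is a power function of $N$, so it is largest at $N=1$ or at $N=C_\bullet T_0^b$. Its values there are at most $1$ and
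$$C_\bullet T_0^{b(2-q/2)}(T_0/n)^{q/2-1}=C_\bullet T_0^{\,b-(q-2)(s_0+b)}=C_\bullet n^{1-\gamma}.$$
Since $\lambda H\le27$, the claim follows from (A.6).

**(b) The guarded rule.** Put $u=n^{2/q}\ge\sqrt n$ and $\Gamma=A_{2t_0}$. By (2.1),
$$|Y-A_{t_0}Y|^2=\epsilon^\top(I-\Gamma)\epsilon+2\xi\sqrt{B_{t_0}}+B_{t_0},$$
where $\xi$ is a linear form in $\epsilon$ with $\mathbb E_\epsilon\xi^2\le\sigma^2$. Hence
$$\epsilon^\top(I-\Gamma)\epsilon-\xi^2\le|Y-A_{t_0}Y|^2\le|\epsilon|^2+\xi^2+2R^2\sqrt n . \tag{A.9}$$

The upper bound in (A.9) and Proposition B.3(i) with unit weights give $\mathbb E_\epsilon\Lambda\le C_\bullet u\log n$. Also $t^{1-b}\le T_0^{1-b}=n^{1-2/q_2}$. Because $q>q_2$,
$$\mathbb E_\epsilon V_t\le C_\bullet t^b\big(1+n^{2/q-2/q_2}\log n\big)\le C_\bullet t^b .$$

To bound $X$, fix $T\le n$ and put $\omega_i=1-\Gamma_{ii}-n\ell_i/(2T)$. These weights lie in $[0,1]$ by (2.1). The lower bound in (A.9) yields
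$$\frac n{2T}U_T-\Lambda\le\sum_i\omega_i(\sigma^2-\epsilon_i^2)+W_{2t_0}+\sigma^2\operatorname{tr}\Gamma+\xi^2-u\log n .$$
Every $\epsilon_i^2$ in the sum now has a nonpositive coefficient, which is the purpose of $\Lambda$.

We assign one third of $u\log n$ to each of the first three terms. Proposition B.3(ii), (A.7) and $\operatorname{tr}\Gamma\le2t_0$ show that the positive part of the right-hand side has expectation at most $C_\bullet$. Moreover,
$$Z_T-\beta V_T\le(U_T-2T\Lambda/n)+\big(W_T-(\beta-1)\sigma^2N\big).$$
With (A.7) this gives $\mathbb E_\epsilon(Z_T-\beta V_T)_+\le C_\bullet$. So $\mathbb E_\epsilon X\le C_\bullet\log n$, and (A.6) proves the claim because $\log^2n\le t^b$.

**(c) The label-weighted rule.** Since $\epsilon_i^2-y_i^2\le-2G_i\epsilon_i$,
$$Z_T-V_T\le\Big(W_T-2\sum_i\ell_iG_i\epsilon_i\Big)-N .$$
The bracket has second moment at most $C_\bullet N$, and this uses only $\mathbb E[\epsilon^2\mid x]\le\sigma^2$. As in (A.7), we get $\mathbb E_\epsilon(Z_T-V_T)_+\le C_\bullet$, so $\mathbb E_\epsilon X\le C_\bullet\log n$. Finally $\mathbb E_\epsilon V_t\le(1+R^2+\sigma^2)\widehat{\mathcal N}(t)$, and (A.6) applies. ∎

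*Proof of Corollary 3.7.* If $q\ge q_1$, then $\gamma\ge1$ and the short rule is adaptive. If $q_2<q<q_1$, the guarded rule is adaptive, since $q_1\le3$.

If $q<q_1$ and $q\le q_2$, choose $r$ with $2r/(2r+b)>\gamma$. By Theorem 3.5, no loss-based procedure is optimal at both $r_0$ and $r$.

For the last statement, the short rule does not use $b$, and every $q<3$ satisfies $q\le1+1/b$ for $b\le1/2$. ∎

### A.4 Proving the Limits of the Original Rule

*Proof of Theorem 3.8.* **(a)** Let $q<4$. The bound (A.8) also holds for the original rule, whose thresholds are at least $\sigma^2\widehat{\mathcal N}(T)$. With $H=n$ and $\widehat{\mathcal N}(n)\le C_\bullet n^b$, (A.6) gives the stated bound in expectation. For $q\ge4$, apply this bound with an exponent just below $4$.

For the bound in probability we may again assume $q<4$. Put $y=t^b/\log n$. For $T\in\mathcal G$, define $u$ by $3u=y+(\beta-1)\sigma^2N$. Conditionally on the inputs, Proposition B.3(i) and (A.7) give
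$$\mathbb P(Z_T-\beta V_T>y)\le\mathbb P(U_T>2u)+\mathbb P(W_T>u)\le C_\bullet N(u^{-q/2}+u^{-2})\le C_\bullet y^{1-q/2}.$$
A union bound shows that $X\le y$ with probability $1-o(1)$, and (A.6) applies.

**Preparation for (b) and (c).** Let $\mathcal J$ be the set of $j\in(n^b,2n^b]$ with $n_j=1$. In this range $np_j\in[c_\bullet,1]$, so $\mathbb E\,\#\mathcal J\ge c_\bullet n^b$. Since $\#\mathcal J\le2n^b$, the event
$$\Omega'=\Omega\cap\{\#\mathcal J\ge c_\bullet n^b\}$$
has probability at least $c_\bullet$ for suitable constants. Fix inputs in $\Omega'$.

Each observation with input in $\mathcal J$ gives a coordinate vector that is an eigenvector of $\mathbf K$ with eigenvalue $1/n$. At every time $t\le n$, the rule tests some $T\in(n/e,n]$. For such $T$ we have $\chi_T(1/n)\ge1/4$, and therefore $V_T=\sigma^2\widehat{\mathcal N}(T)\le C_\bullet n^b$.

**(b)** If $x_i\in\mathcal J$, the test statistic at this $T$ is at least $\frac14(1-1/n)^{2n}\epsilon_i^2\ge\epsilon_i^2/64$. Take $C_3$ with $C_3n^b\ge64cV_n$. With probability at least $c_\bullet n^{b(1-q/2)}$, some such $i$ has $\epsilon_i^2>C_3n^b$. Then all tests fail and $\tau=n$, so
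$$\mathcal R(f_\tau)\ge p_{x_i}\epsilon_i^2/16\ge c_\bullet n^{b-1}.$$
Multiplying this by the probability of the event proves the claim.

**(c)** For each $j$ with $n_j>0$, let $\zeta_j=\sum_{i\in I_j}\epsilon_i/(\sigma\sqrt{n_j})$. These variables are independent and standard normal, and
$$Z_T-\sigma^2\widehat{\mathcal N}(T)=\sigma^2\sum_j\chi_T(n_j/n)(\zeta_j^2-1).$$
The sum has at most $2\widehat{\mathcal N}(n)\le C_\bullet n^b$ terms.

Order the terms with $j\notin\mathcal J$ by decreasing $n_j$. For every $T$, their weights are then decreasing and lie in $[0,1]$. By Abel summation and Kolmogorov's maximal inequality, with probability at least $1/2$ their sum is at least $-C_4n^{b/2}$ for all $T$ simultaneously. Independently, the central limit theorem gives
$$\sum_{j\in\mathcal J}(\zeta_j^2-1)\ge4(C_4+1)n^{b/2}$$
with probability at least $c_\bullet$. So with probability at least some constant $c_1>0$,
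$$Z_T\ge V_T+\sigma^2n^{b/2}\qquad\text{for all }T\in(n/e,n].$$

Let $t_1=\lfloor\vartheta\sqrt n\rfloor$. For a small constant $\vartheta$, Proposition B.1 and Markov's inequality give $2Z_{t_1}<\sigma^2n^{b/2}$ with probability at least $1-c_1/2$. The test statistic at time $t$ is at least $Z_T-2Z_t$. Hence $\tau>t_1$ with conditional probability at least $c_1/2$, and thus with unconditional probability at least $c_\bullet$.

Finally, the risk
$$\mathcal R(f_t)=\sigma^2\sum_{j:\,n_j>0}\frac{p_j}{n_j}\,\chi_t(n_j/n)^2\,\zeta_j^2$$
is increasing in $t$. With probability $1-o(1)$, all $j\le t_1^b$ satisfy $n_j\in[np_j/2,2np_j]$, and hence $\chi_{t_1}(n_j/n)\ge c_\bullet$. The law of large numbers then gives $\mathcal R(f_{t_1})\ge c_\bullet t_1^b/n\ge c_\bullet n^{b/2-1}$ with probability $1-o(1)$. ∎

### A.5 Proving the Lower Bound for Neural Networks

*Proof of Theorem 4.1.* Since $\Sigma\succeq p_jK_{z_j}\otimes K_{z_j}$ for each $j$,
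$$\mathcal N(t)=\sum_jp_j\big\langle K_{z_j},(\Sigma+t^{-1}I)^{-1}K_{z_j}\big\rangle\le\sum_j\min\{1,\kappa^2tp_j\}\le C_\bullet t^b .$$
By the eigenvalue condition, every vector of values on $z_1,\dots,z_{2n}$ with Euclidean norm at most $R\sqrt{\lambda_0}$ is interpolated by a function with $\mathcal H$-norm at most $R$. Identify $z_j$ with $j$. The procedure then satisfies the hypothesis of Theorem 3.5 with $d=2n$, $r_0=1/2$ and radius $R\sqrt{\lambda_0}$. In this case $\gamma=1-(3-q)b/(1+b)$. ∎

## B Technical Inequalities

### B.1 Operator Inequalities and Effective Dimension Bounds

**Proposition B.1.** *Under Assumption 3.3, there is an event $\Omega$ of probability at least $1-3n^{-2}$, depending only on the inputs, on which*
$$\Sigma\preceq2\widehat\Sigma+\lambda I,\qquad \|\widehat\Sigma-\Sigma\|_{HS}^2\le\lambda,\qquad \widehat{\mathcal N}(T)\le C_\bullet(T^b+\log n)\quad\text{for all }T\in[1,n].$$

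*Proof.* We use Lemma 3.6 of Rudi et al. (2013). For features of norm at most one and $\frac9n\log\frac n\delta\le\lambda\le\|\Sigma\|$, it states that
$$\|(\Sigma+\lambda I)^{1/2}(\widehat\Sigma+\lambda I)^{-1/2}\|^2\le2$$
with probability at least $1-\delta$. Taking $\delta=n^{-2}$ gives the first claim, which is trivial if $\lambda>\|\Sigma\|$.

Next, $\|\widehat\Sigma-\Sigma\|_{HS}$ has mean at most $n^{-1/2}$ and bounded differences $2/n$. By McDiarmid's inequality, it is at most $(1+2\sqrt{\log n})/\sqrt n\le\sqrt\lambda$ with probability at least $1-n^{-2}$.

For $T\in[n]$, let $P$ be the spectral projection of $\Sigma$ onto $[1/T,1]$. Its rank is at most $2\mathcal N(T)$. Since $\chi_T(\mu)\le\min\{1,T\mu\}$, Ky Fan's maximum principle gives
$$\widehat{\mathcal N}(T)\le\operatorname{rank}P+T\operatorname{tr}\big((I-P)\widehat\Sigma\big).$$
The last term is a sum of independent variables in $[0,1]$ with total mean at most $2\mathcal N(T)$. By Chernoff's inequality, it exceeds $4\mathcal N(T)+3\log n$ with probability at most $n^{-3}$. A union bound over $T\in[n]$ and monotonicity in $T$ finish the proof. ∎

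**Proposition B.2.** *Under Assumptions 3.2 and 3.3, on $\Omega$ we have $B_t\le C_\bullet nt^{-2r}$ for $1\le t\le n^{1/(2r+b)}$.*

*Proof.* With $F=\widehat\Sigma^{1/2}(I-\widehat\Sigma)^t$, we have $B_t\le nR^2\|F\Sigma^{2s}F\|$. On $\Omega$,
$$\Sigma^{2s}\preceq\begin{cases}(2\widehat\Sigma+\lambda I)^{2s},&s\le1/2,\\ (2\widehat\Sigma^2+2\lambda I)^{s},&1/2<s\le1,\\ 2\widehat\Sigma^{2s}+2s^2\lambda I,&s>1.\end{cases}$$
The first two lines follow from the Löwner–Heinz inequality, applied in the second line to $\Sigma^2\preceq2\widehat\Sigma^2+2(\Sigma-\widehat\Sigma)^2$. The third follows from the Lipschitz bound $\|\Sigma^s-\widehat\Sigma^s\|_{HS}\le s\|\Sigma-\widehat\Sigma\|_{HS}$.

Since $\lambda\le t^{-2r}$, each line is at most $C_\bullet(\widehat\Sigma^{2s}+t^{-2s}I)$. The claim follows from $\sup_{\mu\in[0,1]}\mu^\alpha(1-\mu)^{2t}\le C_\bullet t^{-\alpha}$ with $\alpha=2r$ and $\alpha=1$. ∎

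### B.2 Concentration Inequalities

**Proposition B.3.** *Suppose Assumption 3.1 holds with $2<q<4$.*

*(i) For weights $\ell_i\ge0$ depending only on the inputs, and for $u>0$,*
$$\mathbb E_\epsilon\Big(\sum_i\ell_i(\epsilon_i^2-\sigma^2)-u\Big)_+\le C_\bullet u^{1-q/2}\sum_i\ell_i^{q/2}.$$

*(ii) For weights $\omega_i\in[0,1]$ depending only on the inputs,*
$$\mathbb E_\epsilon\Big(\sum_i\omega_i(\sigma^2-\epsilon_i^2)-\tfrac13n^{2/q}\log n\Big)_+\le C_\bullet .$$

*Proof.* Let $\xi_i=\min\{\ell_i\epsilon_i^2,u\}$. Integrating the tail bound gives
$$\mathbb E_\epsilon(\ell_i\epsilon_i^2-u)_+\le C_\bullet\ell_i^{q/2}u^{1-q/2},\qquad \mathbb E_\epsilon\xi_i^2\le C_\bullet\ell_i^{q/2}u^{2-q/2}. \tag{B.1}$$

For (i), we have
$$\sum_i\ell_i(\epsilon_i^2-\sigma^2)\le\sum_i(\xi_i-\mathbb E_\epsilon\xi_i)+\sum_i(\ell_i\epsilon_i^2-u)_+ .$$
Apply $(z-u)_+\le z^2/(4u)$ to the first sum on the right, and then use (B.1).

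For (ii), take $\ell_i=1$ and $u=n^{2/q}$. By (B.1),
$$\sum_i\omega_i(\sigma^2-\epsilon_i^2)\le\sum_i\omega_i(\mathbb E_\epsilon\xi_i-\xi_i)+C_\bullet u,\qquad \sum_i\mathbb E_\epsilon\xi_i^2\le C_\bullet u^2 .$$
Maurer (2003) shows that independent nonnegative variables $\xi_i'$ satisfy, for $y>0$,
$$\mathbb P\Big(\sum_i(\mathbb E\xi_i'-\xi_i')\ge y\Big)\le\exp\Big(-\frac{y^2}{2\sum_i\mathbb E\xi_i'^2}\Big).$$
We apply this with $\xi_i'=\omega_i\xi_i$. The sum in (ii) then exceeds $\frac13u\log n$ with probability at most $\exp(-c_\bullet\log^2n)$. It never exceeds $n\sigma^2$, which proves the claim. ∎
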